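# Dynamical TAP free energy and rare trajectories of spherical spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the dynamical TAP free energy introduced by Biroli governs the large deviations of Langevin dynamics at fixed disorder. We treat spherical models with finitely many Gaussian $p$-spin terms ($p\ge2$), at any positive temperature and on any time interval independent of the system size. The observables depend on finitely many overlaps and linearly on the energy. Up to an error vanishing with the time step, the exponential rate is the supremum of the time-discretised TAP free energy over magnetisation paths that obey an explicit Plefka condition. This holds uniformly over initial and target configurations, which may depend on the couplings. The supremum is approached on approximate solutions of the dynamical TAP equations, with no causality imposed. For the discretised dynamics started uniformly, the same condition decides exactly when quenched and annealed rates agree.

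---

The typical evolution of a mean field glass is described by closed causal equations [2]. These say nothing about the escape from a metastable state, which on bounded times has a probability exponentially small in the number $N$ of spins. At vanishing temperature the cost of an escape is the Freidlin–Wentzell action of one path. At fixed temperature an extensive entropy of paths contributes, and another functional is needed.

Biroli [1] constructed a natural candidate. From a Plefka expansion of the Martin–Siggia–Rose functional he obtained a dynamical TAP free energy, defined on magnetisation paths at fixed couplings. He analysed its causal stationary point, and suggested that the other ones are instantons describing barrier crossing. This leaves three questions. Is the value of the functional the logarithm of a probability? Which stationary points should be kept? Do they account for every rare event?

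Rigorous work on this dynamics covers typical trajectories, including some initial conditions correlated with the disorder [3]. For two-body interactions it also covers large deviations averaged over the disorder [4]. Averaged rates only bound the quenched ones, since they may be carried by rare samples. Instantons have been studied non-rigorously in [5], and finite temperature transition rates have been computed under a replica ansatz in [6]. The recent exact solution [7] concerns quadratic landscapes at vanishing temperature.

In statics the TAP variational principle is a theorem [8,9], and free energies are now known for non-convex spherical models [10]. These results concern Gaussian Hamiltonians, whereas the logarithm of the weight of a trajectory is quadratic in the couplings. For the same reason the convexity argument that solves planted tensor models [11] does not carry over.

In this article we answer the three questions for the observables described in the abstract. To our knowledge this is the first exact quenched formula for rare transitions of the spherical $p$-spin dynamics with $p\ge3$ at fixed temperature. Like the static TAP formula, it is a supremum over a sample-dependent landscape, which we do not evaluate.

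We borrow several ideas. Bands with many orthogonal replicas, their uniform concentration, and the choice of a state of maximal overlap are due to Subag [8]. We also use planting [12], purification by a weak Gaussian observation [13], and iterations with orthogonal increments [14]. Two further arguments replace the Parisi formula. One is the solution of a planted model with an indefinite order parameter. The other is a log-Sobolev estimate showing that a band whose free energy is below the annealed value must split.

The paper is organised as follows. Section I defines the functional and states the results. Section II studies bands in path space, and Section III derives the Plefka condition. Section IV proves the variational principle, and Section V concludes. The Appendix treats the time discretisation.

## I. DYNAMICAL TAP APPROACH TO RARE TRAJECTORIES

### A. Formalism

For matrices with $N$ rows we write
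$$V*V'=V^{\mathsf T}V'/N,\qquad \langle V,V'\rangle=\operatorname{tr}V*V',\qquad \|V\|^2=\langle V,V\rangle .$$
Gradients in spin variables refer to this scalar product. A dot and $|\cdot|$ denote the unnormalised scalar product and norm. For a subspace $E$ of $\mathbb R^N$, $\Pi_E$ is the orthogonal projection, and $V\in E$ means that the columns of $V$ lie in $E$.

Let $\mathbb S=\{x\in\mathbb R^N:\|x\|=1\}$ and
$$H(x)=\sum_{p=2}^{\bar p}\beta_pN^{-(p+1)/2}J^{(p)}\cdot x^{\otimes p},\qquad \xi(q)=\sum_p\beta_p^2q^p. \tag{1}$$
The couplings $J$ are independent standard Gaussians with law $\mathbb P$. Thus $H$ is minus the energy per spin in units of the temperature, and the $\beta_p$ are arbitrary. The Langevin dynamics is
$$dx=\Big[\nabla H-\langle x,\nabla H\rangle x-\tfrac{N-1}{N}x\Big]dt+\sqrt2\,\big[dB-\langle x,dB\rangle x\big]. \tag{2}$$
We write $\mathsf E_y$ for the average over the noise when $x(0)=y\in\mathbb S$. By convention $y=0$ means that $x(0)$ is uniform.

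Fix times $t_1,\dots,t_m\in[0,T]$, a $C^2$ function $f$, and a finite signed measure $\sigma$ on $[0,T]$. For targets $w=(w_1,\dots,w_m)\in\mathbb S^m$ put
$$O=f\big((\langle x(t_i),x(t_j)\rangle),(\langle x(t_i),w_j\rangle)\big)+\int H(x(t))\,\sigma(dt),\qquad F_N(y,w)=\frac1N\log\mathsf E_y\,e^{NO}. \tag{3}$$

Transition probabilities are contained in (3). Take $\sigma=0$, and let $f\le0$ vanish for $\langle x(T),w_1\rangle\ge q$ and equal $-L$ below $q-\eta$. Then $e^{NF_N}$ lies between the probabilities of ending in these two caps, up to $e^{-LN}$.

To define the path integral let $\delta=T/K$. Consider the chain $X=(x_1,\dots,x_K)\in\mathbb S^K$ given by
$$r_1x_1=y+\sqrt{2\delta}\,z_1,\qquad r_kx_k=x_{k-1}+\delta\nabla H(x_{k-1})+\sqrt{2\delta}\,z_k\quad(k\ge2). \tag{4}$$
The $z_k$ are independent standard Gaussian vectors, and $r_k>0$ plays the role of the spherical multiplier. In (3) replace $x(t)$ by $x_k$ with $k=\max(1,\lceil t/\delta\rceil)$. This gives an observable $f(X*X,X*w)+\sum_k\sigma_kH(x_k)$ and a rate $F_N^K(y,w)$.

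For given $r$, solve (4) for the noise and call the result $Z(X)$. Bold letters denote pairs such as $\mathbf X=(X,\hat X)\in\mathbb R^{N\times2K}$, and also $2K\times2K$ matrices. The upper left block of $\mathbf P$ is written $P$. The Martin–Siggia–Rose action is
$$\mathcal L(\mathbf X)=\sum_k\sigma_kH(x_k)+\tfrac12\|\hat X\|^2-\langle\hat X,Z(X)\rangle=\mathcal H(\mathbf X)+\tfrac12\Omega\cdot(\mathbf X*\mathbf X)+\frac{\langle\hat x_1,y\rangle}{\sqrt{2\delta}}, \tag{5}$$
where
$$\mathcal H(\mathbf X)=\sum_k\sigma_kH(x_k)+\sqrt{\delta/2}\,\sum_{k\ge2}\langle\hat x_k,\nabla H(x_{k-1})\rangle . \tag{6}$$
Equation (5) defines the symmetric matrix $\Omega=\Omega(r)$. Its lower right block is the identity.

The covariance $N\,\mathbb E\,\mathcal H(\mathbf X)\mathcal H(\mathbf X')=\Xi(\mathbf X*\mathbf X')$ is a polynomial, affine in the last $K$ rows of its argument. For instance, when $\sigma=0$,
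$$\Xi\begin{pmatrix}P&R\\R'&\hat P\end{pmatrix}=\frac\delta2\sum_{k,l\ge2}\Big[\xi'(P_{k-1,l-1})\hat P_{kl}+\xi''(P_{k-1,l-1})R_{k-1,l}R'_{k,l-1}\Big]. \tag{7}$$
By polynomial interpolation $\mathcal H(\mathbf X)$ is a finite sum $\sum_jc_jH(\mathbf Xu_j)$, so $\Xi(\mathbf P)=\sum_{i,j} c_ic_j\xi(u_i^{\mathsf T}\mathbf Pu_j)$. Schur's product theorem then gives, for $j\ge0$,
$$\nabla^{j+1}\Xi(\mathbf P)[\mathbf A_1,\dots,\mathbf A_j]\succeq0\quad\text{whenever }\mathbf P,\mathbf A_1,\dots,\mathbf A_j\succeq0. \tag{8}$$

### B. Dynamical TAP free energy

For $\mathbf Q\succeq0$ let
$$\Xi_{\mathbf Q}(\mathbf P)=\Xi(\mathbf Q+\mathbf P)-\Xi(\mathbf Q)-\nabla\Xi(\mathbf Q)\cdot\mathbf P .$$
It also satisfies (8). The lower right block of $\nabla\Xi_{\mathbf Q}(\mathbf P)$ depends on $\mathbf P$ only through $P$, and we call it $\Sigma(P)$. For a $K\times K$ matrix $D\succ0$, the entropy and the reaction term are
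$$W(\mathbf Q,D)=\tfrac12\log\frac{\det D}{\det(1+\Sigma(D))}+\tfrac12\min_R\big[\Omega\cdot\bar{\mathbf D}+\Xi_{\mathbf Q}(\bar{\mathbf D})\big],\qquad \bar{\mathbf D}=\begin{pmatrix}D&R\\R^{\mathsf T}&R^{\mathsf T}D^{-1}R\end{pmatrix}. \tag{9}$$

If $\mathbf Q=\mathbf M*\mathbf M$, then $\Xi_{\mathbf Q}(\bar{\mathbf D})$ is the variance of a variable affine in $(\hat M,R)$; see Section II.A. So the bracket is a strictly convex quadratic function of $R$, and $W$ is a convex quadratic function of $\hat M$.

From now on $R$ is the minimiser. Put $\mathbf S=\operatorname{diag}(0,(1+\Sigma(D))^{-1})$ and $\mathbf D=\bar{\mathbf D}-\mathbf S$. Then $\mathbf D$ has signature $(K,K)$ and
$$W=\tfrac K2+\tfrac12\big[\log|\det\mathbf D|+\Omega\cdot\mathbf D+\Xi_{\mathbf Q}(\mathbf D)\big]. \tag{10}$$
Using $R$ and the Schur complement as coordinates, one sees that $\mathbf D$ is the unique symmetric stationary point of (10) with given block $D$. Equivalently, $\mathbf D$ is characterised by
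$$\mathbf D^{-1}+\Omega+\nabla\Xi_{\mathbf Q}(\mathbf D)=\Lambda,\qquad\Lambda=\operatorname{diag}(\Lambda_0,0)\ \text{ for some }\Lambda_0. \tag{11}$$

A *triple* $(M,D,r)$ consists of a magnetisation path $M\in\mathbb R^{N\times K}$, a matrix $D\succ0$ with $\|m_k\|^2+D_{kk}=1$, and $r\in(0,\infty)^K$. Its free variables are $M$, $r$ and the off-diagonal entries of $D$. With $\alpha(r)=\sum_k\big(\frac12+\log\frac{r_k}{\sqrt{2\delta}}\big)$, define
$$\Gamma(M,D,r)=\alpha(r)+\min_{\hat M}\big[\mathcal L(\mathbf M)+W(\mathbf M*\mathbf M,D)\big],\qquad \Psi=f(D+M*M,M*w)+\Gamma. \tag{12}$$

By (5) and (10), $\Gamma$ consists of a mean field term, a kinetic term, a log-determinant and an Onsager term. For $\sigma=0$ these are the four terms of $-\beta\Gamma_D/N$ in [1], with two-point function $\mathbf Q+\mathbf D$. No ghosts appear because (4) is an Itô scheme. The dynamical TAP equations are $\nabla\Psi=0$. The causal sector studied in [1] has $\hat M=0$.

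### C. Plefka condition and results

For given $(\mathbf Q,D,r)$ let
$$\phi(\mathbf P)=\tfrac12\Big[\Xi_{\mathbf Q}(\mathbf P)+\operatorname{tr}\mathbf D^{-1}\mathbf P+\log|\det(1-\mathbf D^{-1}\mathbf P)|\Big]. \tag{13}$$
Let $\mathcal P$ be the set of its stationary points with $\mathbf P\succeq0$ and $P\preceq D$. They solve
$$\nabla\Xi_{\mathbf Q}(\mathbf P)=(\mathbf D-\mathbf P)^{-1}-\mathbf D^{-1}. \tag{14}$$
The set $\mathcal P$ contains $0$ and is compact (Lemma 7). Put $\Phi(\mathbf Q,D,r)=\max_{\mathcal P}\phi\ge0$. The *dynamical Plefka condition* is $\Phi=0$. The function $\Phi$ involves neither $N$ nor the couplings. For a triple we evaluate it at $\mathbf Q=\mathbf M*\mathbf M$, with $\hat M$ the minimiser in (12).

In statics $\mathbf D$ is the number $1-q$. The condition $\Phi=0$ is then the criterion for replica symmetry of a spherical model, whose expansion at $P=0$ is Plefka's inequality [15].

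**Theorem 1.** *Fix the model (1), the horizon $T$ and the observable (3). There is a constant $C_0$ such that, almost surely, for every $K$,*
$$\limsup_{\varepsilon\downarrow0}\ \limsup_{N\to\infty}\ \sup_{y\in\mathbb S\cup\{0\},\ w\in\mathbb S^m}\Big|F_N(y,w)-\sup_{(M,D,r):\ \Phi\le\varepsilon}\Psi(M,D,r)\Big|\le C_0K^{-1/2}. \tag{15}$$
*With $F_N^K$ in place of $F_N$ the left side is zero. Both statements remain true if the inner supremum is further restricted to triples with $\|\nabla\Psi\|\le\varepsilon$.*

The supremum over $y$ and $w$ is taken after the couplings are drawn. These points may therefore lie in chosen metastable states, on saddles, or anywhere else.

**Theorem 2.** *Consider the chain (4) with $K$ fixed and $y=0$, and let $O$ not depend on $w$. The annealed rate $\frac1N\log\mathbb E\,\mathsf E_0e^{NO}$ converges to $F^{\rm ann}=\max_{D,r}\Psi(0,D,r)$. If some maximiser has $\Phi(0,D,r)=0$, then $F_N^K\to F^{\rm ann}$ almost surely. Otherwise $\limsup F_N^K<F^{\rm ann}$ almost surely.*

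## II. BANDS IN PATH SPACE

Until the Appendix $K$ is fixed. Constants $c,C>0$ depend neither on $N$ nor on the number $n$ of replicas. The symbol $o(1)$ refers to $N\to\infty$ at fixed $n$.

Let $\mathcal G_L$ be the convex, rotation invariant set on which the injective norms of the tensors $J^{(p)}$ are at most $C_L\sqrt N$. A net argument gives $\mathbb P(\mathcal G_L^c)\le e^{-LN}$ for a suitable $C_L$. On $\mathcal G_L$, $H$ and its derivatives are bounded on bounded sets, uniformly in $N$. The injective norms have Gaussian tails, so $\mathcal G_L^c$ contributes $o(1)$ to all the intensive expectations below. We apply Gaussian concentration [16] to functions that are Lipschitz on $\mathcal G_L$ by extending them first.

### A. The annealed band

A *band* consists of a subspace $E$ of dimension $d$, a pair $\mathbf M\in E$, a matrix $D\succ0$, and $r$. Its *parameters* are $d$, $\mathbf Q=\mathbf M*\mathbf M$, $D$ and $r$. They are kept in a compact set.

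For $\mathbf U\in E^\perp$, let $\mathcal H_{\mathbf M}(\mathbf U)$ and $\mathcal L_{\mathbf M}(\mathbf U)$ be what remains of $\mathcal H(\mathbf M+\mathbf U)$ and $\mathcal L(\mathbf M+\mathbf U)$ once the terms of degree zero and one in $\mathbf U$ are removed. Then
$$\mathcal L_{\mathbf M}=\mathcal H_{\mathbf M}+\tfrac12\Omega\cdot(\mathbf U*\mathbf U),\qquad N\mathcal H_{\mathbf M}=J\cdot\Theta_{\mathbf M}(\mathbf U),\qquad \Theta_{\mathbf M}(\mathbf U)\cdot\Theta_{\mathbf M}(\mathbf U')=N\,\Xi_{\mathbf Q}(\mathbf U*\mathbf U').$$

Here $\Theta_{\mathbf M}$ is a fixed combination of monomials $N^{-(p-1)/2}v_1\otimes\dots\otimes v_p$. In each monomial at least two factors are columns of $\mathbf U$, and at most one factor has a hat. So each monomial contains a column of $U$. For mutually orthogonal $U^1,\dots,U^n$, bounded $\mathbf U^a$ and $\mathbf M^a$, and any orthogonal projection $\Pi$, it follows that
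$$\Big|\sum_a\Theta_{\mathbf M^a}(\Pi\mathbf U^a)\Big|^2\le CN\sum_a\|\Pi\mathbf U^a\|^2. \tag{16}$$

The weight of a path in the band is $e^{N\ell}$, where
$$\ell(U)=\ell_{\mathbf M}(U)=\min_{\hat U\in E^\perp}\mathcal L_{\mathbf M}(U,\hat U). \tag{17}$$
Unless stated otherwise, $\mathbf U$ now denotes $U$ paired with this minimiser.

The dependence on $\hat M$ is affine. For $\hat A\in E$ we have $\ell_{\mathbf M+(0,\hat A)}=\ell_{\mathbf M}+\langle\hat A,g(U)\rangle$, which defines $g(U)\in E$. Let $\omega=\nabla_{\hat M}W(\mathbf M*\mathbf M,D)$ be the Onsager field, which lies in the span of $\mathbf M$. Put
$$\ell^\circ=\ell-\tfrac12\|g-\omega\|^2=\min_{\hat A\in E}\Big[\ell_{\mathbf M+(0,\hat A)}-\langle\hat A,\omega\rangle+\tfrac12\|\hat A\|^2\Big]. \tag{18}$$

**Lemma 1.** *Let $U,U^a\in E^\perp$ satisfy $U*U=D$ and $U^a*U^b=\delta_{ab}D$.*

(a) *Both $\frac1N\log\mathbb E e^{N\ell(U)}$ and $\frac1{nN}\log\mathbb Ee^{N\sum_a\ell^\circ(U^a)}$ equal $W-\frac12\log\det D+O(1/N)$.*

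(b) *Under the planted law $\mathbb P_U\propto e^{N\ell(U)}\mathbb P$, $J$ is Gaussian with covariance $\preceq1$ and mean $\Theta_{\mathbf M}(\bar{\mathbf U})$, where $\bar{\mathbf U}=(U,UD^{-1}R)$. Moreover $\mathbf U*\mathbf U=\mathbf D+\operatorname{diag}(0,1)+o(1)$ in probability.*

*Proof.* Suppose that $N\ell=\min_v[J\cdot(\vartheta+\mathsf Lv)+\frac12|v|^2-v\cdot v_0]$ with $\mathsf L$ linear. Gaussian integration gives
$$\mathbb Ee^{N\ell}=\det(1+\mathsf L^{\mathsf T}\mathsf L)^{-1/2}\exp\min_v\Big[\tfrac12|\vartheta+\mathsf Lv|^2+\tfrac12|v|^2-v\cdot v_0\Big]. \tag{19}$$
Let $\bar v$ be the minimiser in (19). Under the tilted law, $J$ has mean $\vartheta+\mathsf L\bar v$ and covariance $(1+\mathsf L\mathsf L^{\mathsf T})^{-1}$. The variable $v=v_0-\mathsf L^{\mathsf T}J$ has mean $\bar v$ and covariance $1-(1+\mathsf L^{\mathsf T}\mathsf L)^{-1}$.

Take $v=\hat U$. On the components orthogonal to $U$ there is no linear term, and $\mathsf L^{\mathsf T}\mathsf L$ is right multiplication by $\Sigma(D)$. The other components form a block of bounded dimension, on which the minimisation is that of (9). This proves the claims on $\ell$.

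For $\ell^\circ$, add $\hat A$ to $v$ as in (18). By convexity of $W$, the minimum in (19) is at $\hat A=0$. For $n$ replicas, the only covariance terms coupling $a\ne b$ are bilinear in $U^a*\hat U^b$ and $\hat U^a*U^b$. These components form one more decoupled block of bounded dimension, with no linear term. ∎

### B. Orthogonal replicas

Let $\mu_n^{E,D}$ be the uniform law of $U^1,\dots,U^n\in E^\perp$ with $U^a*U^b=\delta_{ab}D$. For functions $\psi=(\psi_1,\dots,\psi_n)$, usually all equal, set
$$\mathcal B_n^{E,D}[\psi]=\tfrac12\log\det D+\frac1{nN}\log\int e^{N\sum_a\psi_a(U^a)}\,d\mu_n^{E,D}. \tag{20}$$
A sequence of laws $\nu$ is *pure* if $\sup_{\|A\|\le1}\operatorname{Var}_\nu\langle A,U\rangle\to0$. Relative entropy is denoted by $\mathrm{KL}$.

**Lemma 2.** *Let $E\subset E'$ have bounded dimension, $M'\in E'\ominus E$ and $D'=D-M'*M'$. Let the $\psi_a$ be bounded and Lipschitz on bounded sets, uniformly in $N$.*

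(a) $\mathcal B_n^{E',D'}[\psi(M'+\cdot)]\le\frac1n\sum_a\mathcal B_1^{E,D}[\psi_a]+o(1)$.

(b) *Let $\nu$ be pure, with mean $M'+o(1)$ and $\mathrm{KL}(\nu|\mu_1^{E,D})=O(N)$. Then $D'\succeq c$ for large $N$, and*
$$\tfrac12\log\det D+\nu(\psi)-\tfrac1N\mathrm{KL}(\nu|\mu_1^{E,D})\le\mathcal B_n^{E',D'}[\psi(M'+\cdot)]+o(1).$$

*Proof.* Under $(\mu_1^{E,D})^{\otimes n}$ record the components of the $U^a$ in $E'$, and the Gram matrix $G$ of their components in $E'^\perp$. By the Wishart density, these finitely many variables obey a large deviation principle with rate $\frac n2\log\det D-\frac12\log\det G$. Given them, the components in $E'^\perp$ are uniform.

Let $A_\eta$ be the event that these variables are within $\eta$ of the values $M'$ and $\operatorname{diag}(D',\dots,D')$. By the Lipschitz property, $\frac1{nN}\log\int_{A_\eta}e^{N\sum\psi_a}$ equals
$$\mathcal B_n^{E',D'}[\psi(M'+\cdot)]-\tfrac12\log\det D,$$
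up to an error vanishing as $N\to\infty$ and then $\eta\to0$. It tends to $-\infty$ if $D'$ degenerates.

Dropping the restriction to $A_\eta$ gives (a). In (b), purity gives $\nu^{\otimes n}(A_\eta)\to1$. Apply the Gibbs variational inequality to $\nu^{\otimes n}$ conditioned on $A_\eta$. ∎

Section IV needs two variants of (20). For $\theta\in[0,1]$, and a unit vector $e\in E$ orthogonal to $\mathbf M$, let
$$\mathcal B_n^\theta=\sup_{\mathbf Y^a\in E^\perp,\ \|\mathbf Y^a\|\le1}\mathcal B_n\big[(\ell^\circ+\theta\langle\mathbf Y^a,\mathbf U\rangle)_a\big],\qquad \mathcal B_n^e=\mathcal B_n\big[\ell^\circ+\tfrac12\|\Pi_eg\|^2\big].$$
A bar over $\mathcal B$ denotes the expectation for a non-random band with the same parameters. Lemmas 1 and 2(a) and Jensen's inequality give
$$\bar{\mathcal B}_n[\ell^\circ]\le\bar{\mathcal B}_n[\ell]\le\bar{\mathcal B}_1[\ell]+o(1)\le W+o(1). \tag{21}$$

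**Lemma 3.** *Fix $\varepsilon$, $L$ and a compact set of parameters. For each large $n$, and then large $N$, the following holds with probability at least $1-2e^{-LN}$. Simultaneously for all bands, each of $\mathcal B_n[\ell]$, $\mathcal B_n[\ell^\circ]$, $\mathcal B_n^\theta$ and $\mathcal B_n^e$ is within $\varepsilon$ of its barred version.*

*Proof.* In each case the gradient of $N\psi_a$ in $J$ has the form $\Theta_{\mathbf M^a}(U^a,\hat V^a)$, with bounded $\mathbf M^a$ and $\hat V^a$. By (16) the functional is $C(nN)^{-1/2}$-Lipschitz on $\mathcal G_L$. For one band, a deviation $\varepsilon/2$ inside $\mathcal G_L$ therefore has probability at most $2e^{-cnN\varepsilon^2}$.

On $\mathcal G_L$ the functional is also $C$-Lipschitz in an orthonormal frame of $E$, in the coordinates of $\mathbf M$ and $e$, and in $(D,r,\theta)$. To see this, write $U^a=V^aD^{1/2}$ and map one frame to another by a rotation close to the identity. A net of $e^{C(\varepsilon)N}$ bands thus suffices. For large $n$ the union bound applies. ∎

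The same argument shows that the barred quantities are equicontinuous in the parameters, uniformly in $n$ and $N$. We write $o_n$ for an error that vanishes when $N\to\infty$ and then $n\to\infty$.

### C. TAP bounds

We now expand around a magnetisation path, either in the original model or inside a band. Let $\mathcal A$ be either $\mathcal L$, in which case $E=0$ and $\mathbf M=0$, or $\mathcal L_{\mathbf M}$ on $E^\perp$. Put $\ell_{\mathcal A}=\min_{\hat X}\mathcal A$.

Take a bounded $\mathbf M'\in E^\perp$, and a subspace $E'\supset E$ of bounded dimension containing $\mathbf M'$ and $\nabla\mathcal A(\mathbf M')$. Let $\ell,\ell^\circ,g,\omega$ and $W'$ refer to the band $(E',\mathbf M+\mathbf M',D',r)$. Write $\Pi=\Pi_{E'\ominus E}$, and let $\hat\nabla$ be the gradient in the hatted variables.

For $U\in E'^\perp$, minimising separately over the components of $\hat X$ in $E'$ and in $E'^\perp$ gives
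$$\ell_{\mathcal A}(M'+U)=\mathcal A(\mathbf M')+\ell(U)-\tfrac12\big\|\hat\nabla\mathcal A(\mathbf M')+\Pi g(U)+\lambda(U)\big\|^2. \tag{22}$$
Here $\lambda$ is the part of $\Pi\hat\nabla\mathcal H$ linear in $U$. It has bounded rank and norm. Bessel's inequality therefore gives $\frac1n\sum_a\|\lambda(U^a)\|\le Cn^{-1/2}$ for orthogonal replicas. Combining (22) with Lemma 3 and (21) proves the next statement.

**Lemma 4.** *Let $\eta=\|\hat\nabla\mathcal A(\mathbf M')+\Pi\omega\|$. On the events of Lemma 3, uniformly in $\mathbf M'$,*
$$\mathcal A(\mathbf M')+\bar{\mathcal B}_n[\ell^\circ]-C\eta-o_n\ \le\ \mathcal B_n^{E',D'}[\ell_{\mathcal A}(M'+\cdot)]\ \le\ \mathcal A(\mathbf M')+W'+o_n . \tag{23}$$
*If $\mathcal A=\mathcal L$ and $\eta=0$, the first inequality is an equality.*

The two bounds meet when a single replica has the annealed free energy.

**Lemma 5.** *Fix $(\mathbf Q,D,r)$. If $\bar{\mathcal B}_1[\ell]\to W$ for every $d$, then $\bar{\mathcal B}_n[\ell^\circ]\to W$ for every $n$ and $d$.*

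*Proof.* We first show $\bar{\mathcal B}_n[\ell]\to W$ by induction on $n$. Put $a_0=W-\frac12\log\det D$, and let $\mathcal Z_n$ be the integral in (20). Then
$$\mathcal Z_{n+1}=\int e^{N\ell(U)}\mathcal Z_n(U)\,d\mu_1^{E,D}(U),$$
where $\mathcal Z_n(U)$ is the integral over $n$ replicas orthogonal to $E'=E\oplus\operatorname{span}U$.

For $U'\in E'^\perp$, $\ell(U')$ equals the same function for the band $E'$, minus $\frac12\|\Pi_U\hat U'\|^2$. The first term involves only couplings with no index in the span of $U$. Under $\mathbb P_U$ these keep their law and are independent of the others. The vector $\Pi_U\hat U'$ involves only the others, is centred, and has $\mathbb E_U\|\Pi_U\hat U'\|^2=O(1/N)$.

Jensen's inequality and the induction hypothesis give $\mathbb E_U\log\mathcal Z_n(U)\ge nN(a_0-o(1))$. Call $U$ bad if $\log\mathcal Z_n(U)<nN(a_0-\varepsilon)$. By concentration this has $\mathbb P_U$-probability at most $e^{-cN}$, so
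$$\mathbb E\int_{\rm bad}e^{N\ell}d\mu_1\le e^{-cN}\mathbb E\mathcal Z_1.$$
With high probability $\mathcal Z_1=e^{o(N)}\mathbb E\mathcal Z_1$. By Markov's inequality, bad paths then carry less than half of $\mathcal Z_1$. This completes the induction.

Next, Lemma 1 for the shifted band gives
$$\mathbb Ee^{N\ell+N\langle\hat A,g-\omega\rangle}\le e^{N(a_0+C\|\hat A\|^2+o(1))}.$$
A finite net of values of $\hat A$ and Lemma 2(a) yield $\bar{\mathcal B}_n[\ell+\theta\|g-\omega\|]\le W+C\theta^2+o(1)$. Compare with $\bar{\mathcal B}_n[\ell]\to W$ and let $\theta\to0$. By Jensen's inequality, the expected Gibbs average of $\frac1n\sum_a\|g(U^a)-\omega\|$ tends to zero. One more use of Jensen's inequality gives $\bar{\mathcal B}_n[\ell^\circ]\to W$. ∎

## III. ANALYSIS OF THE PLEFKA CONDITION

Fix a non-random band. Its parameters may depend on $N$, provided that they converge. In this section $\Xi,\mathcal H,\mathcal L,\Theta$ stand for $\Xi_{\mathbf Q},\mathcal H_{\mathbf M},\mathcal L_{\mathbf M},\Theta_{\mathbf M}$, and gradients are taken in $E^\perp$.

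Let $\mathbb P^*=\int\mathbb P_U\,d\mu_1=(\mathcal Z_1/\mathbb E\mathcal Z_1)\,\mathbb P$. By rotation invariance, $\mathcal B_1=\mathcal B_1[\ell]$ has the same law under $\mathbb P^*$ and under $\mathbb P_U$. The densities of these measures have $L^2$ norm at most $e^{CN}$. For large $L$, the set $\mathcal G_L$ and the events of Lemma 3 therefore keep probability exponentially close to one.

**Proposition 6.** *We have $\mathbb E^*\mathcal B_1\to W+\Phi$. If $\Phi=0$ then $\bar{\mathcal B}_1\to W$. If $\Phi>0$ then $\limsup\bar{\mathcal B}_1<W$. The function $\Phi$ is continuous.*

### A. Stationary points

For $\mathbf P\in\mathcal P$ write $\mathbf h=\nabla\Xi(\mathbf P)$ and $\mathbf D'=\mathbf D-\mathbf P$.

**Lemma 7.** *The set $\mathcal P$ is compact. On it $D-P\succ0$, and*
$$\Xi(\mathbf P)+\mathbf h\cdot\mathbf D'+\tfrac12\Omega\cdot\mathbf P+W(\mathbf Q+\mathbf P,D-P)=W(\mathbf Q,D)+\phi(\mathbf P). \tag{24}$$
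*Let $\mathbf P$ have the largest trace among the maximisers of $\phi$ on $\mathcal P$. Then $\Phi(\mathbf Q+\mathbf P,D-P,r)=0$. Moreover the map $\mathcal T\mathbf A=\mathbf D'\nabla^2\Xi(\mathbf P)[\mathbf A]\mathbf D'$ on symmetric matrices has spectral radius at most one.*

*Proof.* Consider the convex set of matrices $\mathbf k\succeq0$ with lower right block $\preceq\Sigma(D)$. The matrix $\mathbf D^{-1}+\mathbf k$ has at least $K$ positive eigenvalues, and its lower right block is $\preceq-1$. So it has signature $(K,K)$. Its inverse is decreasing in $\mathbf k$. By Schur complements, the inverse has a positive definite upper left block and is $\succeq-\operatorname{diag}(0,1)$.

It follows from (8) that
$$\mathcal R(\mathbf P)=\mathbf D-\big(\mathbf D^{-1}+\nabla\Xi(\mathbf P)\big)^{-1}$$
is a continuous, increasing and bounded map of $\{\mathbf P\succeq0,\ P\preceq D\}$ into itself. Its fixed points form $\mathcal P$. This proves compactness and $D-P\succ0$.

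By (14), $\mathbf D'$ satisfies (11) for the parameters $(\mathbf Q+\mathbf P,D-P)$, with the same $\Lambda$. Now (24) follows from (10) and $\mathbf h\cdot\mathbf D'=\operatorname{tr}\mathbf D^{-1}\mathbf P$. The function (13) for the new parameters is $\phi(\mathbf P+\cdot)-\phi(\mathbf P)$. So the new $\Phi$ vanishes at a maximiser.

The map $\mathcal T$ preserves the positive cone. Suppose that its spectral radius is $\rho>1$. The Perron–Frobenius theorem gives $\mathcal T\mathbf A=\rho\mathbf A$ with $0\ne\mathbf A\succeq0$. For small $\epsilon>0$, by (8),
$$\nabla\Xi(\mathbf P+\epsilon\mathbf A)\succeq\mathbf h+\epsilon\rho\,\mathbf D'^{-1}\mathbf A\mathbf D'^{-1}\succeq(\mathbf D'-\epsilon\mathbf A)^{-1}-\mathbf D^{-1}.$$
Thus $\nabla\phi\succeq0$ on the segment from $\mathbf P$ to $\mathbf P_0=\mathbf P+\epsilon\mathbf A$, and $\mathcal R(\mathbf P_0)\succeq\mathbf P_0$. The iterates $\mathbf P_{j+1}=\mathcal R(\mathbf P_j)$ increase to a point of $\mathcal P$.

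For $\mathbf P'$ on the segment $[\mathbf P_j,\mathbf P_{j+1}]$, the matrix $\mathbf D-\mathbf P'$ lies between two matrices of signature $(K,K)$. Hence it is invertible, and
$$2\nabla\phi(\mathbf P')\succeq\nabla\Xi(\mathbf P_j)+\mathbf D^{-1}-(\mathbf D-\mathbf P_{j+1})^{-1}=0.$$
The limit is therefore a maximiser with larger trace, a contradiction. ∎

### B. Upper bound

Sample $(J,U)$ from the planted law, and observe $\mathbf Y=\sqrt s\,\mathbf U$ plus standard Gaussian noise. Let $\nu$ be the law of $U$ given $(J,\mathbf Y)$, and let $\mathcal C$ be the covariance matrix of the entries of $\mathbf U$ under $\nu$.

One has $\frac d{ds}\mathbb E^*\operatorname{tr}\mathcal C=-\mathbb E^*\operatorname{tr}\mathcal C^2$ [13]. We can thus choose $s\le N^{-1/2}$ with $\mathbb E^*\operatorname{tr}\mathcal C^2\le CN^{3/2}$. Then $\nu$ is pure in probability. Its expected entropy relative to the Gibbs measure of the band is the mutual information of $U$ and $\mathbf Y$ given $J$, which is $O(sN)$.

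Put $\mathbf M'=\nu(\mathbf U)$ and $\mathbf P=\mathbf M'*\mathbf M'$. Lemmas 2(b) and 4 give, in probability,
$$\mathcal B_1\le\mathcal H(\mathbf M')+\tfrac12\Omega\cdot\mathbf P+W(\mathbf Q+\mathbf P,D-P)+o(1). \tag{25}$$
We evaluate the right side by integration by parts.

*In the couplings.* Let $U^a$ be independent samples from $\nu$. Let $\mathbf V^a=(U^a,\hat U^a+i\zeta^a)$, where the $\zeta^a$ are independent standard Gaussian matrices in $E^\perp$. Each pair $(J,U^a)$ has the planted law. So Lemma 1(b) and purity give, in every $L^k$,
$$\mathbf V^a*\mathbf V^a-\mathbf D\to0,\qquad\mathbf V^a*\mathbf V^b-\mathbf P\to0\quad(a\ne b). \tag{26}$$

In the notation of (19), every polynomial $\Upsilon$ satisfies
$$e^{N\ell}\,\mathbb E_\zeta \Upsilon(v+i\zeta)=\mathbb E_\zeta\big[e^{J\cdot(\vartheta+i\mathsf L\zeta)-i\zeta\cdot v_0}\,\Upsilon(i\zeta)\big].$$
Differentiating the left side in $J$ therefore just inserts a factor $\Theta(\mathbf V)$.

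The joint density of $(J,\mathbf Y,U^1,\dots,U^n)$, relative to the Gaussian and uniform laws, is proportional to $\mathcal Z^{1-n}\prod_ae^{N\ell(U^a)}\kappa(U^a)$. Here $\kappa$ is the likelihood ratio of $\mathbf Y$ and $\mathcal Z=\int e^{N\ell}\kappa\,d\mu_1$. We have $|\nabla_J\log\kappa|=O(\sqrt{sN})$. Hence, for a tensor-valued polynomial $\Upsilon(\mathbf V^1,\dots,\mathbf V^n)$ of size $O(\sqrt N)$,
$$\mathbb E^*[J\cdot\Upsilon]=\mathbb E^*\Big[\Upsilon\cdot\Big(\sum_{a\le n}\Theta(\mathbf V^a)-(n-1)\Theta(\mathbf V^{n+1})\Big)\Big]+o(N). \tag{27}$$

Apply (27) to the symmetric $n$-linear form of the degree $n$ part of $\Theta$, and sum over $n$. With (26) this gives
$$\mathbb E^*\big[\mathcal H(\mathbf M')-\Xi(\mathbf P)-\nabla\Xi(\mathbf P)\cdot(\mathbf D-\mathbf P)\big]\to0. \tag{28}$$

With $n=1$, (27) and (11) show that $\mathbf V*\nabla\mathcal L(\mathbf V)$ has mean $\mathbf D\Lambda-1+o(1)$. The $\zeta$-average of its upper left block is $U*\nabla\ell(U)$. This concentrates under $\mathbb P_U$, so $U*\nabla\ell=D\Lambda_0-1+o(1)$.

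*In the spins.* For fixed $A\in E^\perp$, the vector field $U\mapsto\Pi_U^\perp A$ is tangent to the level sets of $U*U$. Its divergence is $-(N-d-K)\operatorname{tr}(D^{-1}\,U*A)$. Therefore, uniformly for bounded $A$,
$$\nu\langle\Pi_U^\perp A,\nabla\ell\rangle=\nu\operatorname{tr}(D^{-1}\,U*A)+o(1).$$
The remaining component is $\langle\Pi_UA,\nabla\ell\rangle=\operatorname{tr}[(A*U)(\Lambda_0-D^{-1})]+o(1)$. Since $\hat\nabla\mathcal L(\mathbf U)=0$, adding the two gives
$$\nu\big(\nabla\mathcal L(\mathbf U)\big)=\mathbf M'\Lambda+o(1). \tag{29}$$

*The equation for $\mathbf P$.* For a matrix polynomial $\chi$, we compute the mean of $\chi(\mathbf V^3*\mathbf V^4)\cdot(\mathbf V^2*\nabla\mathcal L(\mathbf V^1))$ in two ways. By (29) it is $\mathbb E^*\chi(\mathbf P)\cdot\mathbf P\Lambda+o(1)$. By (27) with $n=4$ it is
$$\mathbb E^*\chi(\mathbf P)\cdot\big[\mathbf P(\Lambda-\mathbf D^{-1})+(\mathbf D-\mathbf P)\nabla\Xi(\mathbf P)\big]+o(1).$$
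Choose $\chi(\mathbf P)=(\mathbf D-\mathbf P)\nabla\Xi(\mathbf P)-\mathbf P\mathbf D^{-1}$. Then $\chi(\mathbf P)\to0$ in $L^2$. The equation $\chi=0$ is (14), so $\operatorname{dist}(\mathbf P,\mathcal P)\to0$ in probability.

By (24) and (25), $\mathcal B_1$ is at most $W+\Phi+o(1)$ plus the bracket in (28). Both $\mathcal B_1$ and the bracket are bounded in $L^2$. Hence $\limsup\mathbb E^*\mathcal B_1\le W+\Phi$.

Suppose that $\Phi=0$. Then
$$0\le\mathrm{KL}(\mathbb P^*|\mathbb P)=N\big(\mathbb E^*\mathcal B_1-W+o(1)\big)=o(N).$$
Events of $\mathbb P$-probability $e^{-cN}$ thus have $\mathbb P^*$-probability $o(1)$. So $\mathcal B_1-\bar{\mathcal B}_1\to0$ under $\mathbb P^*$, and $\bar{\mathcal B}_1\to W$. In particular Lemma 5 applies whenever $\Phi=0$.

### C. Lower bound

Let $\mathbf P$ be the maximiser of Lemma 7, and work under $\mathbb P_U$. We construct, with high probability and to any given accuracy, a pair $\mathbf M'\in E^\perp$ such that
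$$\mathbf M'*\mathbf M'\simeq\mathbf P,\qquad\mathcal H(\mathbf M')\simeq\Xi(\mathbf P)+\mathbf h\cdot\mathbf D',\qquad\nabla\mathcal H(\mathbf M')\simeq\mathbf M'\big(\mathbf D'^{-1}+\nabla^2\Xi(\mathbf P)[\mathbf D']\big). \tag{30}$$

*The iteration.* Equation (14) gives $\mathbf P=\mathbf D\mathbf h\mathbf D'=\mathbf D'(\mathbf h+\mathbf h\mathbf D\mathbf h)\mathbf D'$. Put $\bar{\mathbf M}=\bar{\mathbf U}\mathbf h\mathbf D'$. Since $\bar{\mathbf U}*\bar{\mathbf U}=\mathbf D+\mathbf S$,
$$\bar{\mathbf U}*\bar{\mathbf M}=\mathbf P+\mathbf S\mathbf h\mathbf D',\qquad\mathbf P-\bar{\mathbf M}*\bar{\mathbf M}=\mathbf D'(\mathbf h-\mathbf h\mathbf S\mathbf h)\mathbf D'\succeq0.$$
The last inequality holds because $\Sigma(P)\preceq\Sigma(D)$. The first $K$ rows of $\bar{\mathbf U}*\bar{\mathbf M}$ are those of $\mathbf P$. As $\Xi$ is affine in the other rows, $\mathbf S\nabla\Xi(\bar{\mathbf U}*\bar{\mathbf M})=\mathbf S\mathbf h$.

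Fix $\tau\in(0,1)$. Obtain $\mathbf M^0$ by adding to $\bar{\mathbf M}$ a non-random matrix, orthogonal to $E$ and $U$, with Gram matrix $(1-\tau^2)(\mathbf P-\bar{\mathbf M}*\bar{\mathbf M})$. Let $E_t$ be spanned by $E,U,\mathbf M^0,\dots,\mathbf M^t$, and set
$$\mathbf M^{t+1}=\mathbf M^t+\tau\,\Pi_{E_t}^\perp\nabla\mathcal H(\mathbf M^t)\,\mathbf D'. \tag{31}$$

*Its statistics.* Step (31) uses only the couplings with at most one index in $E_t^\perp$. Given these, the other couplings are standard Gaussian. This holds for $t=0$ because the planting affects no other coupling, and it follows for all $t$ by induction.

For $\mathbf V\in E_t\ominus E$ put $\mathbf V_j=\Pi_{E_j}\mathbf V$ and $\mathbf V_{-1}=0$. Define
$$\gamma_j(\mathbf V)=\Pi_{E_j}^\perp\big[\nabla\mathcal H(\mathbf V_j)-\nabla\mathcal H(\mathbf V_{j-1})\big].$$
Then $\mathbf M^{j+1}-\mathbf M^j=\tau\gamma_j(\mathbf M^j)\mathbf D'$. Given the earlier steps, $\gamma_j$ has independent centred Gaussian coordinates in $E_j^\perp$. So different $\gamma_j$ are asymptotically orthogonal, and for $j\ge1$
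$$\gamma_j(\mathbf V)*\gamma_j(\mathbf V')=\nabla\Xi(\mathbf V_j*\mathbf V_j')-\nabla\Xi(\mathbf V_{j-1}*\mathbf V'_{j-1})+o(1). \tag{32}$$
For $j=0$, the planting tilts $\gamma_0$ by $e^{-|v|^2/2}$, where $v$ is the hatted part of $\gamma_0(\bar{\mathbf U})$. The subtracted term in (32) is then replaced by $\nabla\Xi(\mathbf V*\bar{\mathbf U})\,\mathbf S\,\nabla\Xi(\bar{\mathbf U}*\mathbf V')$.

At each step, the Taylor remainder of $\mathcal H$ involves boundedly many fresh couplings and is $o(1)$. Hence
$$\mathcal H(\mathbf V)=\Xi(\bar{\mathbf U}*\mathbf V)+\sum_{j=1}^t\big\langle\mathbf V_j-\mathbf V_{j-1},\nabla\mathcal H(\mathbf V_{j-1})\big\rangle+o(1). \tag{33}$$
The errors in (32) and (33) are polynomials in boundedly many coordinates. They therefore vanish uniformly on bounded sets, together with their derivatives.

*Convergence.* Summing (32), we find that $\mathbf M^t*\mathbf M^t$ has a limit $\mathbf P_t$ as $N\to\infty$, with $0\preceq\mathbf P_0\preceq\mathbf P$ and
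$$\mathbf P-\mathbf P_{t+1}=\tau^2\,\mathbf D'\big[\mathbf h-\nabla\Xi(\mathbf P_t)\big]\mathbf D'.$$
By (8), $0\preceq\mathbf P-\mathbf P_{t+1}\preceq\tau^2\mathcal T(\mathbf P-\mathbf P_t)$. Lemma 7 gives $\mathbf P_t\to\mathbf P$.

Now take $\mathbf V=\mathbf M^t+\mathbf e$ in (33). By (32) the sum telescopes:
$$\mathcal H(\mathbf V)=\Xi(\bar{\mathbf U}*\mathbf V-\tau\mathbf S\mathbf h\mathbf D')+\tau\mathbf D'\cdot\nabla\Xi(\mathbf M^{t-1}*\mathbf V)+\big\langle\mathbf e,(\mathbf M^t-\mathbf M^0)(\tau\mathbf D')^{-1}\big\rangle+O(\|\mathbf e\|^2)+o(1).$$
We used again that $\Xi$ is affine in its last rows. At $\mathbf e=0$ this gives the value of $\mathcal H$ and its gradient within $E_t$. The component in $E_t^\perp$ is given by (31). Altogether,
$$\nabla\mathcal H(\mathbf M^t)=\bar{\mathbf U}\,\nabla\Xi\big(\mathbf P+(1-\tau)\mathbf S\mathbf h\mathbf D'\big)+\tau\mathbf M^{t-1}\nabla^2\Xi(\mathbf P_{t-1})[\mathbf D']+(\mathbf M^{t+1}-\mathbf M^0)(\tau\mathbf D')^{-1}+o(1).$$
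Take $\tau$ close to one and then $t$ large. Since $\bar{\mathbf U}\mathbf h=\bar{\mathbf M}\mathbf D'^{-1}$, we obtain (30) for $\mathbf M'=\mathbf M^t$.

*End of the proof of Proposition 6.* By (10), the gradient in $\mathbf M'$ of $W(\mathbf Q+\mathbf M'*\mathbf M',D')$ at fixed $D'=D-M'*M'$ is approximately
$$\mathbf M'\big(\nabla\Xi(\mathbf D)-\mathbf h-\nabla^2\Xi(\mathbf P)[\mathbf D']\big).$$
Add $\nabla\mathcal L(\mathbf M')$ and use (30), (14) and (11). The sum is approximately $\mathbf M'\Lambda$, whose hatted part is zero. So $\eta$ is small in Lemma 4.

The new band has parameters close to $(\mathbf Q+\mathbf P,D-P,r)$, where $\Phi=0$ and Lemma 5 applies. Lemmas 2(a), 4 and 5, together with (24), give $\mathcal B_1\ge W+\Phi-o(1)$ in probability. Thus $\mathbb E^*\mathcal B_1\to W+\Phi$. This holds along every convergent sequence of parameters, so $\Phi$ is continuous.

Finally let $\Phi>0$. Concentration under $\mathbb P_U$ gives
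$$\mathbb E\big[\mathcal Z_1;\ \mathcal B_1<W+\Phi/2\big]\le e^{-cN}\mathbb E\mathcal Z_1 .$$
By Markov's inequality, the events $W-c/2\le\mathcal B_1<W+\Phi/2$ and $\mathcal B_1\ge W+\Phi/2$ both have $\mathbb P$-probability $o(1)$. Hence $\limsup\bar{\mathcal B}_1\le W-c/2$. ∎

## IV. FREE ENERGY LANDSCAPE AND RARE TRAJECTORIES

We return to the original meaning of $\mathcal L$ and $\mathcal H$.

### A. Splitting of a band

The next lemma says that a band with less than the annealed free energy responds to first order to a suitable small field.

**Lemma 8.** *With $c>0$ independent of $n$ and $\theta$,*
$$\bar{\mathcal B}_n^\theta\ge\bar{\mathcal B}_n[\ell^\circ]+c\,\theta\,\big(W-\bar{\mathcal B}_n[\ell^\circ]\big)-o(1).$$

*Proof.* Let $\mathcal Z$ and $\pi_n$ be the partition function and the Gibbs measure in $\mathcal B_n[\ell^\circ]$. Fix $U^1,\dots,U^n$, and let $\mathbb P'\propto e^{N\sum\ell^\circ(U^a)}\mathbb P$. This law is Gaussian with covariance $\preceq1$. It therefore satisfies the log-Sobolev inequality [16]: for every probability density $\varrho$,
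$$\mathbb E'\varrho\log\varrho\le\tfrac12\mathbb E'\varrho|\nabla_J\log\varrho|^2 .$$

Rotations fixing $E$ act transitively on the replicas. So $\mathbb P'$ agrees with $(\mathcal Z/\mathbb E\mathcal Z)\mathbb P$ on invariant functions of $J$. Taking $\varrho=\mathbb E\mathcal Z/\mathcal Z$ and using Lemma 1, we get
$$nN\big(W-\bar{\mathcal B}_n[\ell^\circ]-o(1)\big)\le\tfrac12\,\mathbb E|\nabla_J\log\mathcal Z|^2. \tag{34}$$

We have $\nabla_J\log\mathcal Z=\pi_n(\sum_a\Theta_{\mathbf M^a}(\mathbf U^a))$ with bounded $\mathbf M^a$. Let $\Pi$ project on the eigenvectors of $N^{-1}\sum_a\pi_n(\mathbf U^a\mathbf U^{a\mathsf T})$ with eigenvalue above $\eta$. Its rank is at most $Cn/\eta$.

For a column $v$ of $\mathbf U^a$ and any random tensor $\Upsilon$, the Cauchy–Schwarz inequality gives $|\pi_n(\Pi^\perp v\otimes\Upsilon)|^2\le\eta N\pi_n|\Upsilon|^2$. Replacing every $\mathbf U^a$ by $\Pi\mathbf U^a$ thus changes the gradient by at most $Cn\sqrt{\eta N}$. By (16) and (34),
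$$W-\bar{\mathcal B}_n[\ell^\circ]\le C\,\mathbb E\,\pi_n\Big(\frac1n\sum_a\|\Pi\mathbf U^a\|\Big)+Cn\eta+o(1).$$

Let the $\mathbf Y^a$ run over a $\frac12$-net of the unit sphere of matrices in the range of $\Pi$. Its size is bounded in $N$. Jensen's inequality then gives
$$\mathcal B_n^\theta\ge\mathcal B_n[\ell^\circ]+\frac\theta2\,\pi_n\Big(\frac1n\sum_a\|\Pi\mathbf U^a\|\Big)-o(1).$$
Take expectations and let $\eta\to0$. ∎

### B. Lower bound on the rate

By the Borel–Cantelli lemma, we may fix couplings for which $\mathcal G_1$ and each of a countable exhausting family of the events of Lemma 3 hold for all large $N$. Put
$$\psi_r(X)=\alpha(r)+f(X*X,X*w)+\min_{\hat X}\mathcal L(\mathbf X).$$
The Appendix shows that, uniformly in $y$ and $w$,
$$|F_N-F_N^K|\le C_0K^{-1/2}+o(1),\qquad F_N^K=\sup_{D_0,r}\mathcal B_1^{0,D_0}[\psi_r]+o(1). \tag{35}$$
Here $D_0\succ0$ has unit diagonal, and the supremum is attained in a fixed compact set.

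Take any sequence $(y,w)=(y_N,w_N)$ and write $F=F_N^K$. Theorem 1 follows from (35) and two claims.

(i) Any sequence of triples with $\Phi\to0$ satisfies $\Psi\le F+o(1)$.

(ii) Every subsequence has a further subsequence carrying triples with $\Phi\to0$, $\nabla\Psi\to0$ and $\Psi=F+o(1)$.

For (i) we may assume that $\Psi$ is bounded below, since $F\ge-C$. The choice $\hat M=M$, $R=D$ shows that
$$\Gamma\le C+\tfrac12\log\det D+\sum_k\big(\log r_k-r_k/\sqrt{2\delta}\big). \tag{36}$$
So $(D,r)$ stays in a compact set. The optimal $\hat M$ is bounded by strong convexity.

Pass to a subsequence along which the parameters converge. The limit has $\Phi=0$ by continuity. Let $E$ be spanned by $\mathbf M$, $\nabla\mathcal L(\mathbf M)$ and $w$. Then $f$ is constant on the band, and optimality of $\hat M$ means that $\eta=0$ in Lemma 4. Proposition 6 and Lemmas 2(a), 4 and 5 give $F\ge\Psi-o(1)$.

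### C. Dynamical pure states

We now prove (ii), passing to subsequences whenever needed.

*Choice of the state.* Let $(D_0,r)$ attain the supremum in (35), and let $\pi\propto e^{N\psi_r}\mu_1^{0,D_0}$. Call a sequence of laws $\nu$ *optimal* if $\mathrm{KL}(\nu|\pi)=o(N)$. Among all optimal sequences, along all subsequences, choose one for which $\lim\|\nu(X)\|$ is largest. It exists by a diagonal argument.

Such a sequence is pure. Otherwise some bounded $\langle A,X\rangle$ has variance at least $c$. Condition on whether it exceeds its mean. Both events have probability bounded below, so both conditioned sequences are optimal. One of them has a mean of strictly larger norm, a contradiction.

Put $M=\nu(X)$ and $D=D_0-M*M$. By both parts of Lemma 2, $D\succeq c$ and
$$\mathcal B_n^{E,D}[\psi_r(M+\cdot)]=F+o(1) \tag{37}$$
for every $E\ni M$ of bounded dimension. Let $\hat M$ be the minimiser in (12). Whenever $E$ contains $\mathbf M$, $\nabla\mathcal L(\mathbf M)$ and $w$, the equality case of Lemma 4 turns (37) into
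$$F=\Psi-W+\bar{\mathcal B}_n[\ell^\circ]+o_n. \tag{38}$$
Fix such an $E$, and assume that the parameters converge. By (21), $\Delta=\lim(\Psi-F)$ is non-negative. We show that $\Delta=0$.

*The state cannot split.* Suppose that $\Delta>0$, and fix $\theta>0$. By (38) and Lemmas 3 and 8, for large $n$ and then large $N$,
$$\Psi-W+\mathcal B_n^\theta\ge F+c\theta\Delta .$$
On the band, $\mathbf U=\Pi_E^\perp(X,Z(X))$ for $X=M+U$. Use (22) and Lemma 2(a), and decrease $c$. We obtain $\mathbf Y\in E^\perp$ with $\|\mathbf Y\|\le1$ such that
$$\frac1N\log\pi\big(e^{N\chi}\big)\ge c\theta\Delta,\qquad\chi(X)=\theta\big\langle\mathbf Y,(X,Z(X))\big\rangle-\|\Pi_EX-M\|.$$
For $\nu'\propto e^{N\chi}\pi$, the left side equals $\nu'(\chi)-\mathrm{KL}(\nu'|\pi)/N$. Hence
$$\tfrac1N\mathrm{KL}(\nu'|\pi)+\nu'\|\Pi_EX-M\|\le C\theta,\qquad\nu'\big\langle\mathbf Y,(X,Z)\big\rangle\ge c\Delta .$$

Let $\theta\to0$ slowly with $N$. Then $\nu'$ is optimal and $\Pi_E\nu'(X)=M+o(1)$. By maximality, $\nu'(X)=M+o(1)$ and $\nu'$ is pure. The second inequality above must therefore come from the noise $Z$. So there is a unit vector $e\perp E$ with $\nu'\|\Pi_eZ\|^2\ge c'>0$.

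Apply Lemma 2(b) to $\nu'$ and $\psi_r+\frac12\|\Pi_eZ\|^2$, with the subspace $E\oplus e$. On that band $\Pi_eZ=-\Pi_e(g+\lambda)$. Thus (22) and Lemma 3 give
$$F+c'/2\le\Psi-W+\bar{\mathcal B}_n^e+o_n .$$
For a non-random band, $\Pi_eg$ involves only couplings with an index along $e$, while $\ell^\circ+\frac12\|\Pi_eg\|^2$ involves none of them. Also $\mathbb E\|\Pi_eg\|^2=O(1/N)$. Jensen's inequality gives $\bar{\mathcal B}_n^e\le\bar{\mathcal B}_n[\ell^\circ]+o(1)$. This contradicts (38) for $E\oplus e$. Hence $\Delta=0$, that is, $\Psi=F+o(1)$.

*The Plefka condition.* By (38) and (21), $\bar{\mathcal B}_1[\ell]\to W$ along our subsequence. Proposition 6 shows that $\Phi$ vanishes at the limiting parameters. By continuity $\Phi\to0$.

*The TAP equations.* Move the free variables of the triple by a small fixed amount $s$ in any unit direction. Let $B(s)$ be the left side of (37) at the displaced triple, with $E$ enlarged so that Lemma 4 applies at $0$ and $\pm s$.

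Write $U^a=V^aD^{1/2}$. The exponent then has bounded second derivative in $s$, so $B(s)+B(-s)\ge2B(0)-Cs^2$. We have $B(0)=F+o(1)$, and $B(-s)\le F+o(1)$ by Lemma 2(a) and (35). The upper bound of Lemma 4 now gives
$$\Psi(s)\ge\Psi(0)-Cs^2-o(1).$$
Choose the direction of $-\nabla\Psi$. Since $\Psi$ has bounded second derivatives, $\limsup\|\nabla\Psi\|\le Cs$. Letting $s\to0$ proves (ii), and with it Theorem 1. ∎

### D. Quenched and annealed rates

We prove Theorem 2. For $y=0$ and $M=0$, the bracket in (12) is even in $\hat M$, so $\hat M=0$. On the support of $\mu_1^{0,D}$ we have $\psi_r=\alpha(r)+f(D)+\ell$, where $\ell$ belongs to the band $E=0$, $\mathbf M=0$.

Average formula (39) of the Appendix over the couplings and use Lemma 1. The choice $\hat U=U$ in (19) bounds the integrand as in (36). Laplace's method then gives the annealed limit $F^{\rm ann}$.

By (35) and concentration, almost surely,
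$$F_N^K=\sup_{D,r}\big[\Psi(0,D,r)-(W-\bar{\mathcal B}_1[\ell])\big]+o(1),$$
where the supremum is over a compact set. If some maximiser of $\Psi$ has $\Phi=0$, Proposition 6 and (21) give $F_N^K\to F^{\rm ann}$.

Otherwise, take a subsequence realising $\limsup F_N^K$ along which the optimal $(D,r)$ converge. At the limit either $\Psi<F^{\rm ann}$ or $\Phi>0$. In both cases $\limsup F_N^K<F^{\rm ann}$. ∎

## V. CONCLUSION

We have shown that, for spherical models on bounded time intervals, the functional of [1] takes the place of the Freidlin–Wentzell action at positive temperature. The rate of every observable of the form (3) is realised by a pure state of trajectories. Its mean is an approximate solution of the dynamical TAP equations, and its weight is given by the Plefka expansion stopped at the Onsager term. The paths to be kept are selected by the condition $\Phi=0$. No assumption of replica symmetry or of high temperature was made.

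Two problems are not solved here. The first is to evaluate the supremum in (15) for given metastable states, which would test the replica computations of [6]. The second is to let $T$ grow with $N$. The results of [7] show that this can change the instantons in marginal landscapes.

## APPENDIX: TIME DISCRETISATION

We prove (35) on $\mathcal G_1$.

*Comparison of the two dynamics.* It is enough to treat $y\in\mathbb S$, since the case $y=0$ is the average over a uniform $y$. The observable is bounded, and it is Lipschitz for the uniform norm on paths. We may therefore assume that $K$ is large. It suffices to couple (2) and (4) within distance $C_L\sqrt\delta$, outside an event of probability $e^{-LN+O(1)}$, for a large $L$.

Take $\sqrt\delta\,z_k=B(k\delta)-B((k-1)\delta)$ and $x_0=y$. Outside an event of that probability,
$$\sum_k(\|z_k\|-1)^2+\sum_k\langle x_{k-1},z_k\rangle^2\le C_L,$$
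and $B$ oscillates by at most $C_L\sqrt\delta$ on each step. The constant $C_L$ does not depend on $K$. For $v=\delta\nabla H(x)+\sqrt{2\delta}\,z$ we have
$$\frac{x+v}{\|x+v\|}=x+v-\langle x,v\rangle x-\tfrac12\|v\|^2x+O\big(|\langle x,v\rangle|\,\|v\|+\|v\|^3\big).$$
Sum over the steps and use the Cauchy–Schwarz inequality. Then $\bar x(t)=x_{\lfloor t/\delta\rfloor}$ satisfies the integrated form of (2) up to an error $C_L\sqrt\delta$.

The martingale part of $x-\bar x$ is a multiple of
$$\mathcal N_t=\int_0^t\big(\langle x,dB\rangle x-\langle\bar x,dB\rangle\bar x\big).$$
Its quadratic variation for $\|\cdot\|$ satisfies $[\mathcal N]_t\le\frac2N\int_0^t\|x-\bar x\|^2$. The process $\cosh(u\|\mathcal N\|)e^{-u^2[\mathcal N]/2}$ is a supermartingale, as in [17]. So the probability that $\|\mathcal N_t\|\ge a$ and $[\mathcal N]_t\le v$ for some $t$ is at most $2e^{-a^2/2v}$.

Apply this with $v=2^j\delta/N$ for the finitely many relevant $j\ge0$. Outside an event of probability $e^{-LN+O(1)}$,
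$$\|\mathcal N_t\|^2\le C_L\Big(\delta+\int_0^t\|x-\bar x\|^2\Big)\quad\text{for all }t\le T.$$
The drift is Lipschitz, so Gronwall's lemma gives $\sup_t\|x-\bar x\|\le C_L\sqrt\delta$.

*The path integral.* In polar coordinates, the Gaussian transition densities of (4) give
$$e^{NF_N^K}=e^{o(N)}\int\prod_k\frac{dr_k}{r_k}\int_{\mathbb S^K}e^{N\psi_r(X)}dX, \tag{39}$$
where $dX$ is the uniform law. Under $dX$, the Gram matrix $D_0$ has density $e^{o(N)}(\det D_0)^{(N-K-1)/2}$. Given $D_0$, the law of $X$ is $\mu_1^{0,D_0}$.

We have $\psi_r\le C+\sum_k(\log r_k-cr_k^2)$ and $F_N^K\ge-C$. So only a compact set of $(D_0,r)$ contributes. On this set $\mathcal B_1^{0,D_0}[\psi_r]$ is uniformly Lipschitz, and Laplace's method gives the second part of (35). ∎
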